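\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Lip}{Lip}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{On Universal Minimality: Invariant $\varphi$-Minimal Sets in $L^2$ and a Characterization of Total Variation on the Torus}
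\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rudin-Osher-Fatemi (ROF) minimizer is known to minimize all convex integral functionals over a set that arises in the dual problem. We prove a converse on the torus of any dimension. Let the regularizer $J$ be a lower semicontinuous, translation invariant seminorm that vanishes on constants, is finite on trigonometric polynomials and satisfies $J(u(2\,\cdot))\ge 2J(u)$. If the minimizer always has least $L^p$ norm in that set for a single $p\neq2$, then $J$ is an anisotropic total variation. No locality is assumed. Without the scaling condition, $J$ splits uniquely into a total variation and a remainder of lower order. We also characterize the invariant $\varphi$-minimal subsets of $L^2$ over any finite measure space. A closed convex set containing the origin is of this kind exactly when its support function obeys a coarea formula. An arbitrary set is of this kind exactly when its elements have a common integral, nearest points exist, and the rearranged residuals obey a comparison principle.
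\end{abstract}

\section{Introduction}\label{sec:intro}
Variational denoising replaces a datum $f\in L^2$ by the solution $u_f$ of
\begin{equation}\label{eq:P}
\minimize_{u\in L^2}\quad \frac12\norm{u-f}_2^2+\alpha J(u), \tag{P}
\end{equation}
where $\alpha>0$. In the Rudin-Osher-Fatemi (ROF) model \cite{ROF}, $J$ is the total variation. In this article $J$ may be any \emph{regularizer}, by which we mean a lower semicontinuous seminorm $J:L^2\to[0,\infty]$ that vanishes on constants. By convex duality, $u_f$ is the element of least $L^2$ norm in $f-\alpha\partial J(0)$.

\paragraph{Universal minimality} For the total variation much more is true, namely
\begin{equation}\label{eq:universal}
\int\varphi(u_f)\le\int\varphi(u)\qquad\text{for all }u\in f-\alpha\partial J(0)\text{ and all convex }\varphi:\R\to\R .
\end{equation}
In one dimension this is a classical property of taut strings. The isotropic case is \cite[Thm.~4.46]{Sch}, and unweighted graphs are treated in \cite{KSS}. Kirisits and Setterqvist \cite{KS} proved \eqref{eq:universal} for weighted graphs and for the $\ell^1$-anisotropic total variation, and used it in their error bounds for piecewise constant approximation. We call $J$ \emph{universally minimal} if \eqref{eq:universal} holds for every $f\in L^2$. By scaling, this does not depend on $\alpha$.

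Which other regularizers share the property? Our main result says that, among the translation invariant ones of order at least one, there are none. Let $\T^d=\R^d/\Z^d$, $d\ge1$. For a seminorm $\gamma$ on $\R^d$ the anisotropic total variation is
\begin{equation}\label{eq:TV}
\TV_\gamma(u)=\sup\left\{\int_{\T^d}u\operatorname{div}H\,dx \,\middle|\, H\in C^\infty(\T^d,\R^d),\ H(x)\in\partial\gamma(0)\text{ for all }x\right\}.
\end{equation}
It equals $\int\gamma(\nabla u)\,dx$ when $u$ is Lipschitz.

\begin{theorem}\label{thm:main}
Let $J$ be a translation invariant regularizer on $L^2(\T^d)$ such that
\begin{equation}\label{eq:order}
2J(u)\le J(u(2\,\cdot))<\infty\qquad\text{for all trigonometric polynomials }u .
\end{equation}
Fix $\alpha>0$ and $p\in[1,\infty]$, $p\ne2$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $f\in L^2(\T^d)$, the minimizer $u_f$ has least $L^p$ norm in $f-\alpha\partial J(0)$.
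\item[(b)] $J$ is universally minimal.
\item[(c)] $J=\TV_\gamma$ for a seminorm $\gamma$ on $\R^d$.
\end{enumerate}
\end{theorem}

The theorem does not assume that $J$ is local, that it is an integral, or that it involves derivatives. This distinguishes it from the axiomatic description of image smoothing in \cite{AGLM} and from integral representation theorems such as \cite{BD}, where locality is a hypothesis. One further condition singles out each of the two standard ROF models (Corollary~\ref{cor:models}). Covariance under similarities forces the isotropic total variation. Preservation of piecewise constant functions on Cartesian grids, the second property on which \cite{KS} is built, forces a weighted $\ell^1$-anisotropy.

\paragraph{Invariant $\varphi$-minimal sets} Property \eqref{eq:universal} concerns only the set $\partial J(0)$. Let $(X,\mu)$ be a finite measure space. A set $M\subset L^2(X,\mu)$ is \emph{invariant $\varphi$-minimal} if for every $f\in L^2$ there is an $x\in M$ with
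\begin{equation}\label{eq:inv}
\int\varphi(f-x)\,d\mu\le\int\varphi(f-y)\,d\mu\qquad\text{for all }y\in M\text{ and all convex }\varphi:\R\to\R .
\end{equation}
The notion is due to Kruglyak and Setterqvist \cite{KrS1}, who characterized the bounded, closed and convex subsets of $\R^n$ with this property. They are the base polyhedra of submodular functions, see \cite{KSS}. Earlier results in this direction include \cite{Fuj,HS,Vei}, and \cite{FM} treats the integer points of base polyhedra. In infinite dimensions a sufficient condition and several examples are known \cite{KS,KrS2}. We are not aware of a characterization in infinite dimensions, or of one that dispenses with convexity. We give both.

\paragraph{Arbitrary sets} Taking $\varphi(t)=\pm t$ and $\varphi(t)=t^2$ in \eqref{eq:inv} shows that the elements of $M$ must have a common integral and that nearest points in $L^2$ must exist. For such sets, Theorem~\ref{thm:general} shows that \eqref{eq:inv} is equivalent to the comparison principle
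\[
f\le g\quad\Longrightarrow\quad (f-x)^*\le(g-y)^* .
\]
Here $x$ and $y$ are nearest points of $f$ and $g$, and the star denotes decreasing rearrangement. It is also equivalent to the requirement that nearest points in $L^2$ be nearest in $L^p$, for one finite $p$ that is not an even integer. As an application we determine all locally finite invariant $\varphi$-minimal subsets of $\R^n$. Those contained in $\{0,1\}^n$ are precisely the sets of bases of matroids.

\paragraph{Convex sets and weights} Let $M$ be closed and convex, with $0\in M$. Theorem~\ref{thm:convex} shows that $M$ is invariant $\varphi$-minimal if and only if its support function $J$ satisfies the coarea formula
\begin{equation}\label{eq:coarea}
J(u)=\int_{-\infty}^{\infty}J(\one_{\{u>t\}})\,dt
\end{equation}
for all $u\in L^2$. In this case any single exponent $p\neq2$ can be used in the criterion above. Functionals obeying \eqref{eq:coarea} were studied in \cite{CGL,Vis}. The sufficiency of \eqref{eq:coarea} is the easy half, and is known in substance from the theories of capacities \cite{HS} and completely accretive operators \cite{BC}.

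In \cite[Sec.~6]{KS}, a weighted form of \eqref{eq:inv} is derived for compact convex invariant $\varphi$-minimal subsets of $\R^n$. Theorem~\ref{thm:convex} extends this to $L^2$ and proves the converse: a set that satisfies the weighted form for all weights must be convex.

\paragraph{The local part of a regularizer} Many nonlocal functionals satisfy \eqref{eq:coarea}, so a further step is needed to reach Theorem~\ref{thm:main}. Theorem~\ref{thm:split} shows that every translation invariant, universally minimal regularizer on the torus that is finite on trigonometric polynomials has a unique decomposition
\[
J=\TV_\gamma+J_0,
\]
where $J_0$ is again universally minimal and is negligible at high frequencies. This is a counterpart, for seminorms, of the Beurling-Deny decomposition of a quadratic Dirichlet form \cite{BeD}. We extract $\TV_\gamma$ by folding the graph of $u$ repeatedly. Composition with triangle waves was used by Sasaya \cite{Sas} to construct energy measures for functionals that are assumed to be local. Here it serves to produce locality. The main point is that the amount of $J$ lost in a fold is lower semicontinuous, and this makes the difference $J-\TV_\gamma$ convex.

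\paragraph{Outline} Section~\ref{sec:prelim} recalls facts about majorization and nearest points. Arbitrary invariant $\varphi$-minimal sets are characterized in Section~\ref{sec:general} and convex ones in Section~\ref{sec:convex}. Folding is introduced in Section~\ref{sec:fold}. Section~\ref{sec:split} establishes the decomposition, and Section~\ref{sec:rof} deduces Theorem~\ref{thm:main}. Sections~\ref{sec:convex}--\ref{sec:rof} do not depend on Section~\ref{sec:general}.

\section{Majorization and nearest points}\label{sec:prelim}
Throughout, $0<\mu(X)<\infty$, functions are real-valued, and $L^p=L^p(X,\mu)$. Counting measure on $n$ points gives $\R^n$. The norms $\norm{\cdot}_p$ may take the value $+\infty$. We write $u_\pm=\max(\pm u,0)$, and $u^*$ for the decreasing rearrangement of $u$ itself (not of $\abs u$) on $(0,\mu(X))$.

Let $u$ and $v$ be square integrable functions on $X$ or on $(0,\mu(X))$. We write $u\prec v$ if $\int\varphi(u)\le\int\varphi(v)$ for every convex $\varphi:\R\to\R$.

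\begin{proposition}\label{prop:major}
We have $u\prec v$ if and only if $\int u=\int v$ and $\int(u-t)_+\le\int(v-t)_+$ for all $t\in\R$. In particular, the relation is preserved under limits in $L^2$. If $u\prec v$ and $\norm u_2=\norm v_2$, then $u^*=v^*$.
\end{proposition}
\begin{proof}
The criterion is the Hardy-Littlewood-P\'olya theorem, see \cite{Cho}. If $u\prec v$, the continuous function $t\mapsto\int(v-t)_+-\int(u-t)_+$ is nonnegative and has integral $\frac12(\norm v_2^2-\norm u_2^2)$. When it vanishes, differentiation shows that $u$ and $v$ have the same distribution.
\end{proof}

Let $M\subset L^2$ be nonempty. We call $u$ a \emph{residual} of $f$ if $f-u$ is a point of $M$ nearest to $f$ in $L^2$. The set $M$ is \emph{proximinal} if every $f\in L^2$ has a residual. It has \emph{constant mass} if $\int x\,d\mu$ is the same for all $x\in M$. In that case $u+t$ is a residual of $f+t$ whenever $u$ is a residual of $f$ and $t\in\R$.

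If $u,y\in L^2$, $\int y\,d\mu=0$ and $\psi:\R\to\R$ is Lipschitz, then Fubini's theorem gives
\begin{equation}\label{eq:cake}
\langle\psi(u),y\rangle=\int_{-\infty}^\infty\psi'(t)\,\langle\one_{\{u>t\}},y\rangle\,dt .
\end{equation}

Now let $M$ be closed and convex, with support function $J(u)=\sup_{y\in M}\langle u,y\rangle$. The following facts can be found in \cite{BaC}. We have $M=\partial J(0)$. Every $f$ has a unique residual
\[
R(f)=\prox_J(f)=\operatorname*{arg\,min}_{u\in L^2}\Big\{\tfrac12\norm{u-f}_2^2+J(u)\Big\},
\]
and $R$ is nonexpansive in $L^2$. For $x\in M$ the \emph{normal cone}
\[
N(x)=\{u\in L^2\mid\langle u,y-x\rangle\le0\text{ for all }y\in M\}
\]
is a closed convex cone, and
\begin{equation}\label{eq:normal}
u\in N(x)\iff J(u)=\langle u,x\rangle\iff R(x+u)=u .
\end{equation}
Every regularizer is the support function of $\partial J(0)$. This set is symmetric, and its elements have integral zero. The regularizer is universally minimal exactly when $\partial J(0)$ is invariant $\varphi$-minimal.

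\section{Invariant $\varphi$-minimal sets}\label{sec:general}
No convexity is assumed in this section, so residuals need not be unique.

\begin{theorem}\label{thm:general}
Every invariant $\varphi$-minimal set is proximinal and has constant mass. Conversely, let $M\subset L^2$ be proximinal and have constant mass, and let $p\in[1,\infty)$ not be an even integer. The following are equivalent, where $u$ and $v$ denote arbitrary residuals of arbitrary $f,g\in L^2$.
\begin{enumerate}
\item[(a)] $M$ is invariant $\varphi$-minimal.
\item[(b)] $\norm u_p\le\norm{f-y}_p$ for all $y\in M$.
\item[(c)] $f\le g$ implies $u^*\le v^*$.
\item[(d)] $u^*-v^*\prec f-g$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The idea of the first is that minimality, which is an inequality for convex integrands, implies an identity that is linear in the integrand. Even integers are excluded for the same reason as in the Plotkin-Rudin equimeasurability theorem \cite{Rud}. In both lemmas $M$ and $p$ are as in the theorem, $y\in M$ is fixed, and
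\[
V=y+(L^2\cap L^p).
\]

\begin{lemma}\label{lem:comparison}
If (b) holds, then (c) holds for $f,g\in V$.
\end{lemma}
\begin{proof}
Put $e=g-f\ge0$. For $s\in[0,1]$ choose a residual $u_s$ of $f+se$, with $u_0=u$ and $u_1=v$. By (b) the norms $\norm{u_s}_p$ are bounded. Apply (b) to the datum $f+s'e-t$ and the point $f+se-u_s\in M$. This gives
\begin{equation}\label{eq:touch}
\int\abs{u_{s'}-t}^p\,d\mu\le\int\abs{u_s+(s'-s)e-t}^p\,d\mu\qquad(s,s'\in[0,1],\ t\in\R).
\end{equation}

Let $k\ge0$ be continuous and rapidly decreasing, and set $\chi=k*\abs{\cdot}^p$. Then $\chi\in C^1$ and $\abs{\chi'(t)}\le C(1+\abs t)^{p-1}$. Integrating \eqref{eq:touch} against $k(t)\,dt$ shows that $G(s)=\int\chi(u_s)\,d\mu$ satisfies
\[
G(s')\le\int\chi(u_s+(s'-s)e)\,d\mu ,
\]
with equality at $s'=s$. The right-hand side is differentiable in $s'$, and by H\"older's inequality its derivative is bounded uniformly in $s$ and $s'$. Hence $G$ is Lipschitz, and $G'(s)=\int\chi'(u_s)e\,d\mu$ at every interior point of differentiability. Consequently $h=\chi'$ satisfies
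\begin{equation}\label{eq:transport}
\int_\R h(t)\big(\mu\{v>t\}-\mu\{u>t\}\big)\,dt=\int_0^1\!\int h(u_s)\,e\,d\mu\,ds ,
\end{equation}
both sides being equal to $G(1)-G(0)$. By linearity the same is true for signed $k$.

Let $\mathcal H$ be the set of bounded Borel functions $h$ for which the inner integral on the right of \eqref{eq:transport} is Lebesgue measurable in $s$ and \eqref{eq:transport} holds. The bracket on the left is integrable over $\R$. Thus $\mathcal H$ is a vector space that is closed under bounded pointwise limits of sequences.

Away from the origin, the Fourier transform of $\abs{\cdot}^p$ equals
\[
-2\Gamma(p+1)\sin(\pi p/2)\,\abs\omega^{-p-1},
\]
which does not vanish. So every real Schwartz function $h$ with $\hat h\in C_c^\infty(\R\setminus\{0\})$ has the form $(k*\abs{\cdot}^p)'$ with a real Schwartz function $k$, and belongs to $\mathcal H$. Take $h(t)=\cos(\omega t+\theta)\rho(\varepsilon t)$, where $\omega\neq0$, $\rho$ is real, $\hat\rho\in C_c^\infty$ and $\rho(0)=1$. Letting $\varepsilon\to0$ shows that $\mathcal H$ contains $\cos(\omega t+\theta)$, and a further limit includes $\omega=0$. These functions span an algebra that generates the Borel sets. By the monotone class theorem, $\mathcal H$ contains all bounded Borel functions.

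The right-hand side of \eqref{eq:transport} is nonnegative for $h\ge0$. Hence $\mu\{u>t\}\le\mu\{v>t\}$ for almost every $t$, and by right continuity for every $t$.
\end{proof}

The second lemma adapts an argument of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{lem:CT}
If (c) holds for all $f,g\in V$, then so does (d).
\end{lemma}
\begin{proof}
Let $t\in\R$ and let $z$ be a residual of $\max(f,g+t)\in V$. Then $u^*\le z^*$ and $v^*+t\le z^*$. Since $M$ has constant mass,
\[
\int(u^*-v^*-t)_+\le\int(z^*-v^*-t)=\int(f-g-t)_+\,d\mu ,
\]
and also $\int(u^*-v^*)=\int(f-g)\,d\mu$. Proposition~\ref{prop:major} gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The first assertion follows from \eqref{eq:inv} with $\varphi(t)=t^2$ and $\varphi(t)=\pm t$.

Assume (a), and let $x$ be as in \eqref{eq:inv}. Every residual $u$ of $f$ satisfies $f-x\prec u$ and $\norm{f-x}_2=\norm u_2$. By Proposition~\ref{prop:major} it has the same distribution as $f-x$. So (b) holds for every exponent. For the exponent $1$ we have $V=L^2$, and the two lemmas show that (a) implies (c) and that (c) implies (d). Choosing $g\in M$, and thus $v=0$, shows that (d) implies (a).

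It remains to derive (a) from (b) for the given $p$. Fix $y\in M$. The two lemmas with $g=y$ give $u\prec f-y$ for all $f\in V$. Let now $f\in L^2$ be arbitrary, with residual $u$ and nearest point $x=f-u$. For $z\in M$ we have $2\langle u,z-x\rangle\le\norm{z-x}_2^2$. Therefore, for $0<s<1$,
\begin{equation}\label{eq:strong}
\norm{x+su-z}_2^2\ge s^2\norm u_2^2+(1-s)\norm{z-x}_2^2 .
\end{equation}
Choose $f_k\in V$ converging to $x+su$ in $L^2$, with nearest points $z_k\in M$. The distance to $M$ is continuous, so $\norm{x+su-z_k}_2\to s\norm u_2$, and \eqref{eq:strong} gives $z_k\to x$. Passing to the limit in $f_k-z_k\prec f_k-y$ yields $su\prec x+su-y$. Letting $s\to1$ gives $u\prec f-y$.
\end{proof}

For discrete sets the comparison principle has a geometric meaning. Call two distinct points of $M$ \emph{adjacent} if together they form the set of all nearest points of some $f$.

\begin{corollary}\label{cor:discrete}
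A nonempty, locally finite set $M\subset\R^n$, $n\ge2$, is invariant $\varphi$-minimal if and only if the difference of any two adjacent points is a multiple of some $e_i-e_j$.
\end{corollary}
\begin{proof}
Let $M$ be invariant $\varphi$-minimal and let $x,y$ be adjacent. Both are nearest points of every $f$ in a nonempty, relatively open part of their bisecting hyperplane $H$. By (c) with $g=f$, the vector $f-y$ is then a permutation of $f-x$. There are finitely many permutations, so one permutation matrix $\pi\ne I$ satisfies $f-y=\pi(f-x)$ on all of $H$. It fixes $(x-y)^\perp$ pointwise. Hence it is a transposition, and $x-y$ is a multiple of $e_i-e_j$.

For the converse, note that if $y=x+c(e_i-e_j)$ and $f\in H$, then $f-y$ arises from $f-x$ by exchanging the entries $i$ and $j$. The points with three or more nearest points lie in countably many affine subspaces of codimension two. So for almost every pair $(f,g)$, the nearest point changes finitely often along the segment from $f$ to $g$, each time to an adjacent one. Taking $f$ and $g$ close to two given points of $M$ shows that $M$ has constant mass.

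If such a pair satisfies $f\le g$, the rearranged residual is nondecreasing between the changes and is unaffected by them. Thus (c) holds for this pair. Now let $f\le g$ be arbitrary, with nearest points $x$ and $y$. For small $\varepsilon>0$ the vectors
\[
f+\varepsilon(x-f)\qquad\text{and}\qquad g+\varepsilon(y-g)+\sqrt\varepsilon\,(1,\dots,1)
\]
are strictly ordered. In neighbourhoods of them, $x$ and $y$ respectively are the only nearest points. Choosing generic pairs there and letting $\varepsilon\to0$ proves (c).
\end{proof}

\begin{remark}
If a finite set $M$ lies on a sphere, its adjacent pairs are the edges of its convex hull. By \cite{GGMS}, a nonempty subset of $\{0,1\}^n$ is the set of bases of a matroid exactly when all these edges are parallel to vectors $e_i-e_j$. So the invariant $\varphi$-minimal subsets of $\{0,1\}^n$ are the sets of bases of matroids. Another example is the set of all permutations of a vector $y$. For this set, \eqref{eq:inv} is the Lorentz-Shimogaki inequality $f^*-y^*\prec f-y$ \cite{LS}.
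\end{remark}

\section{Convex sets and the coarea formula}\label{sec:convex}
A \emph{weight} is a positive function $w$ with $w,1/w\in L^\infty$. Invariant $\varphi$-minimality is unaffected by translating $M$, so we may assume that $0\in M$.

\begin{theorem}\label{thm:convex}
Let $0\in M\subset L^2$ and $p\in[1,\infty]$, $p\ne2$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every weight $w$ and every $f\in L^2$ there is an $x\in M$ such that
\[
\int w\,\varphi\Big(\frac{f-x}w\Big)\,d\mu\le\int w\,\varphi\Big(\frac{f-y}w\Big)\,d\mu
\]
for all $y\in M$ and all convex $\varphi:\R\to\R$.
\item[(b)] $M$ is closed, convex and invariant $\varphi$-minimal.
\item[(c)] $M$ is closed and convex, has constant mass, and $\norm{R(f)}_p\le\norm{f-y}_p$ for all $f\in L^2$ and $y\in M$.
\item[(d)] $M$ is closed and convex, and its support function satisfies \eqref{eq:coarea} on $L^2$.
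\end{enumerate}
\end{theorem}

We first express the coarea formula through normal cones.

\begin{lemma}\label{lem:coarea}
Let $M$ be closed and convex, contain $0$ and have constant mass. Let $J$ be its support function.
\begin{enumerate}
\item[(i)] If $u_k\to u$ in $L^2$, $J(u_k)\le J(u)$ and every $u_k$ satisfies \eqref{eq:coarea}, then so does $u$.
\item[(ii)] Formula \eqref{eq:coarea} holds on $L^2$ if and only if
\begin{equation}\label{eq:levels}
x\in M,\ u\in N(x)\quad\Longrightarrow\quad\one_{\{u>t\}}\in N(x)\ \text{ for almost every }t .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cake}, the left-hand side of \eqref{eq:coarea} never exceeds the right-hand side. In (i) we have $\one_{\{u_k>t\}}\to\one_{\{u>t\}}$ in $L^2$ whenever $\mu\{u=t\}=0$. Since $J$ is nonnegative and lower semicontinuous, Fatou's lemma gives the reverse inequality.

If $u\in N(x)$, then \eqref{eq:cake} and \eqref{eq:normal} give
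\[
\int J(\one_{\{u>t\}})\,dt-J(u)=\int\Big(J(\one_{\{u>t\}})-\langle\one_{\{u>t\}},x\rangle\Big)\,dt .
\]
The last integrand is nonnegative. So \eqref{eq:levels} holds if and only if \eqref{eq:coarea} holds for all elements of all normal cones. Suppose that this is the case. If $J(u)=\infty$ there is nothing to prove. Otherwise put $u_k=\prox_{J/k}(u)$. Then $u_k\in N(k(u-u_k))$ and
\[
\tfrac k2\norm{u_k-u}_2^2+J(u_k)\le J(u),
\]
so (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{(a) implies (b).} The weight $w=1$ shows that $M$ is invariant $\varphi$-minimal, and hence has constant mass. Define
\[
\Phi(g)=\inf_{y\in M}\int(g-y)_+\,d\mu ,\qquad g\in L^2 .
\]
If $w$ is a weight, then (a) with $\varphi(t)=(t+s)_+$ shows that one and the same $y$ attains $\Phi(g+sw)$ for all $s\in\R$. Hence $s\mapsto\Phi(g+sw)$ is convex. As $\Phi$ is Lipschitz for the $L^1$ norm, this remains true for every nonnegative $w\in L^2$.

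Given $f$, let $x$ be as in \eqref{eq:inv}. Let $t$ be such that $v=f-x-t$ is nonzero almost everywhere, and put $m=\int v_+\,d\mu$. Then $\Phi(x+v)=m$ and $\Phi(x-v_-)=0$. For $s\ge1$, convexity in the direction $v_+$ gives
\[
\Phi(x+sv_+-v_-)\ge sm\ge\Phi(x+sv_+).
\]
Convexity in the direction $v_-$ then gives $\Phi(x+sv)\ge sm$. In other words,
\[
\int\big((sv+x-y)_+-(sv)_+\big)\,d\mu\ge0\qquad(y\in M,\ s\ge1).
\]
Letting $s\to\infty$, dominated convergence yields $\langle\one_{\{f-x>t\}},y-x\rangle\le0$. This holds for all but countably many $t$, so $\langle f-x,y-x\rangle\le0$ by \eqref{eq:cake}. The last inequality extends to all $y$ in the closed convex hull of $M$. If $f$ lies in that hull, the choice $y=f$ gives $f=x\in M$.

\emph{(b) implies (c).} The point $x$ in \eqref{eq:inv} is $f-R(f)$. Use $\varphi(t)=\abs t^p$ for finite $p$, and $\varphi(t)=(\abs t-c)_+$ for $p=\infty$.

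\emph{(c) implies (d).} We verify \eqref{eq:levels}. The cone $N(x)$ contains all constants. It therefore suffices to show that $\sgn v\in N(x)$ whenever $v\in N(x)$ is nonzero almost everywhere, and to apply this to $v=u-t$. Write $v^{[q]}=\abs v^q\sgn v$.

Let $1\le p<2$ and $q=p-1$. Since $R(x+v)=v$, we have $\norm v_p^p\le\norm{v-s(y-x)}_p^p$ for $y\in M$ and $s\in[0,1]$. Differentiating at $s=0$ gives $v^{[q]}\in N(x)$.

Let $2<p<\infty$ and $q=1/(p-1)$. Then $z=v^{[q]}$ lies in $L^p$. For $y\in M$ we have
\[
\abs{x+z-y}^p\ge\abs z^p+p\,v\,(x-y),
\]
with strict inequality where $x\ne y$. Integration shows that $x$ is the only point of $M$ nearest to $x+z$ in $L^p$. By (c), $R(x+z)=z$. So again $v^{[q]}\in N(x)$.

In both cases $0\le q<1$. Iteration gives $v^{[q^k]}\in N(x)$ for all $k\ge1$, and these functions converge to $\sgn v$ in $L^2$.

Finally let $p=\infty$. The truncation $z$ of $v$ at the levels $\pm\varepsilon$ is the unique function bounded by $\varepsilon$ that is nearest to $v$ in $L^2$. By (c), $R(x+z)$ is also bounded by $\varepsilon$, and
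\[
\norm{R(x+z)-v}_2=\norm{R(x+z)-R(x+v)}_2\le\norm{z-v}_2 .
\]
Hence $R(x+z)=z$, so $z/\varepsilon\in N(x)$. Let $\varepsilon\to0$.

\emph{(d) implies (a).} Formula \eqref{eq:coarea} for $u=0$ and $u=-1$ gives $J(\pm1)=0$, so $M$ has constant mass. Let $u=R(f)$, $x=f-u$ and $y\in M$. By \eqref{eq:levels}, for almost every $t$,
\[
\int(u-t)_+\,d\mu=\int_{\{u>t\}}(f-x-t)\,d\mu\le\int_{\{u>t\}}(f-y-t)\,d\mu\le\int(f-y-t)_+\,d\mu .
\]
The outer terms are continuous in $t$, so $u\prec f-y$. This proves (a) for $w=1$. For a general weight, apply this result to the set $M/w$ in $L^2(X,w\mu)$, whose support function is again $J$.
\end{proof}

\begin{remark}
Under the conditions of Theorem~\ref{thm:convex}, \eqref{eq:cake} and \eqref{eq:coarea} show that
\[
M=\Big\{x\in L^2\,\Big|\,\int x\,d\mu=0,\ \int_Ex\,d\mu\le J(\one_E)\text{ for all measurable }E\Big\}.
\]
This is the analogue in $L^2$ of a base polyhedron. We do not know whether the exponents $p=4,6,\dots$ and $p=\infty$, which are admissible for convex sets, are also admissible in Theorem~\ref{thm:general}.
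\end{remark}

\section{Folding}\label{sec:fold}
In this section $J$ is a universally minimal regularizer on $L^2(X,\mu)$. By Theorem~\ref{thm:convex} it satisfies \eqref{eq:coarea}. We set
\[
P(E)=J(\one_E),\qquad\cD=\{u\in L^\infty\mid J(u)<\infty\}.
\]
Note that $J(u+c)=J(u)$ for constants $c$, and that $P(X\setminus E)=P(E)$. Formula \eqref{eq:coarea} for $\one_E+\one_F$ gives
\begin{equation}\label{eq:submod}
P(E\cup F)+P(E\cap F)\le P(E)+P(F).
\end{equation}

\begin{lemma}\label{lem:calculus}
Let $u,v\in\cD$.
\begin{enumerate}
\item[(i)] $J(\psi(u))\le\Lip(\psi)J(u)$ for every Lipschitz function $\psi$.
\item[(ii)] $J(u+\abs v)+J(u-\abs v)\le J(u+v)+J(u-v)$.
\item[(iii)] If $P(Q)<\infty$, then $\one_Qu\in\cD$. If moreover $0\le u\le\varepsilon$, then
\[
J(u)\le J(\one_Qu)+J(\one_{X\setminus Q}u)\le J(u)+2\varepsilon P(Q).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:cake} and \eqref{eq:coarea}, because $\abs{\langle\one_E,y\rangle}\le P(E)$ for $y\in\partial J(0)$. For (ii), apply \eqref{eq:submod} to $\{u+v>t\}$ and $\{u-v>t\}$ and integrate in $t$.

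For (iii), the identity $\one_{E\setminus Q}=\one_{E\cup Q}-\one_Q$ and \eqref{eq:submod} give
\[
P(E\cap Q)+P(E\setminus Q)\le P(E)+2P(Q).
\]
Taking $E=\{u>t\}$ and integrating over $0<t<\varepsilon$ yields the upper bound. The lower bound is the triangle inequality. The first assertion of (iii) follows by applying the upper bound to $u+\norm u_\infty$.
\end{proof}

Replacing $u$ by $\abs u$ folds its graph once. We denote the resulting loss by
\[
D(u)=J(u)-J(\abs u)\ge0,\qquad u\in\cD .
\]

\begin{lemma}\label{lem:loss}
$D$ is lower semicontinuous on $\cD$ with respect to $\norm\cdot_\infty$.
\end{lemma}
\begin{proof}
For disjoint sets with $P(E),P(F)<\infty$ let
\[
I(E,F)=P(E)+P(F)-P(E\cup F)\ge0 .
\]
This quantity is nondecreasing in each argument. Indeed, if $E'\supset E$ is disjoint from $F$ and $P(E')<\infty$, then \eqref{eq:submod} for $E'$ and $E\cup F$ says that $I(E,F)\le I(E',F)$. By \eqref{eq:coarea},
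\[
D(u)=\int_0^\infty I(\{u>t\},\{u<-t\})\,dt .
\]
If $v\in\cD$ and $\norm{v-u}_\infty\le\varepsilon$, then $\{v>t\}\supset\{u>t+\varepsilon\}$ and $\{v<-t\}\supset\{u<-t-\varepsilon\}$. Hence
\[
D(v)\ge\int_\varepsilon^\infty I(\{u>t\},\{u<-t\})\,dt ,
\]
and the right-hand side tends to $D(u)$ as $\varepsilon\to0$.
\end{proof}

Repeated folding is described by the triangle waves $T_j(t)=\dist(t,2^{-j}\Z)$, $j\in\Z$. With $c_j=2^{-j-2}$ they satisfy
\begin{equation}\label{eq:waves}
T_{j+1}=c_j-\abs{T_j-c_j},\qquad T_j(t)=\abs t\ \text{ for }\abs t\le2^{-j-1}.
\end{equation}
For $u\in\cD$ the sequence $J(T_j(u))$ is therefore nonincreasing and bounded by $J(u)$. We define
\begin{equation}\label{eq:L}
L(u)=\lim_{j\to\infty}J(T_j(u)),\qquad S(u)=J(u)-L(u)\ge0 .
\end{equation}

\begin{proposition}\label{prop:fold}
The functional $S$ is lower semicontinuous on $\cD$ with respect to $\norm\cdot_\infty$. If $u\in\cD$ and $P(Q)<\infty$, then
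\begin{equation}\label{eq:local}
L(u)=L(\one_Qu)+L(\one_{X\setminus Q}u).
\end{equation}
\end{proposition}
\begin{proof}
Let $i\in\Z$. On the relatively open set $\{u\in\cD\mid\norm u_\infty<2^{-i-1}\}$, \eqref{eq:waves} gives the telescoping sum
\[
S(u)=D(u)+\sum_{j\ge i}D(T_j(u)-c_j).
\]
Its terms are nonnegative, and they are lower semicontinuous by Lemma~\ref{lem:loss}. This proves the first claim. For \eqref{eq:local}, apply Lemma~\ref{lem:calculus}(iii) to $T_j(u)$ with $\varepsilon=2^{-j}$, note that $T_j(\one_Qu)=\one_QT_j(u)$, and let $j\to\infty$.
\end{proof}

\section{Translation invariant regularizers}\label{sec:split}
From now on $X=\T^d$ with Lebesgue measure. Let $\cT$ be the space of real trigonometric polynomials, and put $Zu(x)=u(2x)$.

\begin{theorem}\label{thm:split}
Let $J$ be a translation invariant, universally minimal regularizer on $L^2(\T^d)$ that is finite on $\cT$. Then there are a unique seminorm $\gamma$ on $\R^d$ and a unique translation invariant regularizer $J_0$ such that
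\begin{equation}\label{eq:split}
J=\TV_\gamma+J_0\ \text{ on }L^2(\T^d),\qquad\lim_{j\to\infty}2^{-j}J_0(Z^ju)=0\ \text{ for all }u\in\cT .
\end{equation}
The regularizer $J_0$ is universally minimal.
\end{theorem}

The next lemma reduces the theorem to a statement about $\cT$.

\begin{lemma}\label{lem:fejer}
A translation invariant regularizer is determined by its values on $\cT$. If it satisfies \eqref{eq:coarea} for $u\in\cT$, it is universally minimal. Every finite, translation invariant seminorm $q$ on $\cT$ with $q(1)=0$ extends to a translation invariant regularizer.
\end{lemma}
\begin{proof}
Let $K_n$ be the Fej\'er kernels of $\T^d$. Convexity and translation invariance give $J(K_n*u)\le J(u)$, and lower semicontinuity then gives $J(K_n*u)\to J(u)$. This proves the first claim. The second follows from Lemma~\ref{lem:coarea}(i) and Theorem~\ref{thm:convex}.

For the third, put $J(u)=\sup_nq(K_n*u)$, which is a supremum of continuous seminorms on $L^2$. The translates of any $u\in\cT$ span a finite-dimensional space, on which $q$ is continuous. Hence $q(K_n*u)\le q(u)$ and $q(K_n*u)\to q(u)$, so $J=q$ on $\cT$.
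\end{proof}

In particular, the classical coarea formula for smooth functions shows that $\TV_\gamma$ is universally minimal for every seminorm $\gamma$.

For the rest of the section let $J$ be as in Theorem~\ref{thm:split}, and keep the notation of Section~\ref{sec:fold}. A \emph{cell} is a convex polytope $Q\subset\R^d$ with nonempty interior and diameter at most $1/10$. It embeds in $\T^d$. For an affine function $\ell$ on $\R^d$ we may thus regard $\one_Q\ell$ as a function on the torus. Finite sums of such functions are called \emph{piecewise affine}, and $PA$ denotes the space of continuous ones. For a piecewise affine function, $\nabla u$ denotes the pointwise gradient, which exists almost everywhere.

\begin{lemma}\label{lem:cells}
For every cell $Q$ and every affine $\ell$ we have $P(Q)<\infty$ and $\one_Q\ell\in\cD$.
\end{lemma}
\begin{proof}
Fix $a\in Q$. The slabs $\{\abs{x_i-a_i}<r\}$ are superlevel sets of $\cos2\pi(x_i-a_i)$. By \eqref{eq:coarea} and \eqref{eq:submod} there is an $r\in(\frac1{10},\frac18)$ such that the cube $C=a+(-r,r)^d$ has $P(C)<\infty$. On $C$, the coordinate $x_i-a_i$ is a Lipschitz function of $\sin2\pi(x_i-a_i)$. By Lemma~\ref{lem:calculus}(i), every affine $\ell$ therefore agrees on $C$ with some $g\in\cD$. It follows that
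\[
P(C\cap\{\ell>t\})\le P(C)+P(\{g>t\})<\infty\qquad\text{for almost every }t .
\]
If $\ell$ is not constant, we choose $t$ small and translate. This gives arbitrarily small vectors $\tau$ with $P((C+\tau)\cap\{\ell>0\})<\infty$. Up to a null set, $Q$ is a finite intersection of such sets, so $P(Q)<\infty$. Finally, $\one_Q\ell=\one_Qg\in\cD$ by Lemma~\ref{lem:calculus}(iii).
\end{proof}

\begin{lemma}\label{lem:density}
There is a function $\gamma:\R^d\to[0,\infty)$ with $\gamma(r\xi)=\abs r\gamma(\xi)$ for all $r\in\R$ such that every piecewise affine $u$ satisfies
\begin{equation}\label{eq:density}
L(u)=\int_{\T^d}\gamma(\nabla u)\,dx .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi\ne0$ and $\ell_\xi(x)=\xi\cdot x$. By \eqref{eq:local}, the function $\nu(Q)=L(\one_Q\ell_\xi)$ is additive under dissection of cells. It extends to a nonnegative, finitely additive function on finite unions of polytopes in $\R^d$.

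If $\xi\cdot\tau$ is a dyadic rational, then $T_j(t+\xi\cdot\tau)=T_j(t)$ for large $j$. Since $J$ is translation invariant, $\nu(Q+\tau)=\nu(Q)$ for such $\tau$. Consider nested cubic grids of side lengths $2^{-k}/\abs\xi$ with one axis parallel to $\xi$. All cubes of one grid have the same value of $\nu$. Hence there is a number $\gamma(\xi)$ with $\nu(Q)=\gamma(\xi)\abs Q$ for all these cubes. Approximation from inside and outside extends this to all cells.

If $\ell=\ell_\xi+c$, then $\one_Q\ell$ is a translate of $\one_{Q'}\ell_\xi$ for some translate $Q'$ of $Q$. So $L(\one_Q\ell)=\gamma(\xi)\abs Q$. For constants we have $L(c\one_Q)=\lim T_j(c)P(Q)=0$, and we put $\gamma(0)=0$. Now \eqref{eq:density} follows from \eqref{eq:local}.

The function $\gamma$ is even because each $T_j$ is even. Let $r>0$ and $u=\one_Q\ell_\xi$. The piecewise affine function $r^{-1}T_j(ru)$ has gradient $\pm\xi$ on $Q$ and vanishes elsewhere. Since $J\ge L$,
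\[
J(T_j(ru))=rJ\big(r^{-1}T_j(ru)\big)\ge r\gamma(\xi)\abs Q .
\]
Letting $j\to\infty$ gives $\gamma(r\xi)\ge r\gamma(\xi)$. The same inequality for $1/r$ and $r\xi$ gives equality.
\end{proof}

A difference of convex functionals is not convex in general, and we do not yet know that $\gamma$ is convex. We treat the remainder $S$ first.

\begin{lemma}\label{lem:remainder}
$S$ is a seminorm on $PA$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:density}, $S$ is absolutely homogeneous on $PA$ and is unchanged by adding constants. Fix $u\in PA$ and put
\[
\Sigma(v)=S(u+v)+S(u-v),\qquad v\in PA .
\]
Then $\Sigma(c\pm v)=\Sigma(v)$ for constants $c$. Since $\nabla\abs v=\pm\nabla v$ almost everywhere, \eqref{eq:density} gives
\[
L(u+\abs v)+L(u-\abs v)=L(u+v)+L(u-v).
\]
Together with Lemma~\ref{lem:calculus}(ii) this yields $\Sigma(\abs v)\le\Sigma(v)$. By \eqref{eq:waves}, $\Sigma(T_j(v))\le\Sigma(v)$ for every $j$. But $T_j(v)\to0$ uniformly, so Proposition~\ref{prop:fold} gives
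\[
2S(u)\le\liminf_{j\to\infty}\Sigma(T_j(v))\le S(u+v)+S(u-v).
\]
In view of homogeneity, this is the triangle inequality.
\end{proof}

For $m\in\Z^d$ define $r_m\in PA$ by $r_m(x)=T_0(m\cdot x)$. Let
\[
PA_0=\{u\in PA\mid2^{-j}S(Z^ju)\to0\text{ as }j\to\infty\}.
\]

\begin{lemma}\label{lem:gamma}
We have $r_m\in PA_0$ for all $m\in\Z^d$, and $\gamma$ is a seminorm.
\end{lemma}
\begin{proof}
For $j\ge0$ we have $2^{-j}Z^jr_m=T_j(r_m)$. By \eqref{eq:density} and \eqref{eq:L},
\[
S(T_j(r_m))=J(T_j(r_m))-L(r_m)\to0 .
\]
Hence $r_m\in PA_0$.

By Lemma~\ref{lem:remainder}, $PA_0$ is a vector space. It contains the constants and is translation invariant. It is closed under absolute values, because $S(\abs u)\le S(u)$. Therefore it is also closed under maxima, minima and composition with $T_j$. From \eqref{eq:density} we get $L(Zu)=2L(u)$, so
\[
L(u)=\lim_{j\to\infty}2^{-j}J(Z^ju)\qquad(u\in PA_0).
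\]
Thus $L$ is convex on $PA_0$.

Given $\xi,\eta\in\R^d$, consider the following elements of $PA_0$:
\[
u=\sum_{i=1}^d\xi_iT_0(x_i),\quad b=\Big(\tfrac14-\sum_{i=1}^dT_0(x_i-\tfrac14)\Big)_+,\quad v_j=\min\Big\{b,\,T_j\Big(\sum_{i=1}^d\eta_iT_0(x_i)\Big)\Big\}.
\]
The set $B=\{b>0\}$ lies in $(0,\frac12)^d$, where $\nabla u=\xi$. The function $v_j$ vanishes outside $B$, and its gradient is $\pm\eta$ on $\{b>2^{-j}\}$. On the rest of $B$, whose measure tends to zero, its gradient takes values in a finite set independent of $j$. Consequently
\[
0\le L(u+v_j)+L(u-v_j)-2L(u)\longrightarrow\abs B\big(\gamma(\xi+\eta)+\gamma(\xi-\eta)-2\gamma(\xi)\big).
\]
As $\gamma$ is absolutely homogeneous, it is a seminorm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
By Lemmas~\ref{lem:density}--\ref{lem:gamma}, $J-\TV_\gamma=S$ is a seminorm on $PA$. We transfer this to $\cT$. Every $u\in\cT$ is a linear combination of translates of the functions
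\[
\cos(2\pi m\cdot x)=\cos(2\pi r_m(x)),\qquad m\in\Z^d .
\]
Replace the cosine by its piecewise affine interpolants on grids of vanishing mesh size. The Lipschitz constants of the interpolation errors tend to zero. By Lemma~\ref{lem:calculus}(i) we obtain $u_k\in PA$ with $J(u_k-u)\to0$ and $\TV_\gamma(u_k-u)\to0$. Hence $J-\TV_\gamma$ is a translation invariant seminorm on $\cT$.

Let $J_0$ be its extension from Lemma~\ref{lem:fejer}. The regularizers $J$ and $\TV_\gamma+J_0$ agree on $\cT$, and hence everywhere. In particular $J_0=S$ on $PA$. For $u\in\cT$ we may subtract the coarea formula for $\TV_\gamma$ from that for $J$, since both integrals are finite. So $J_0$ satisfies \eqref{eq:coarea} for $u\in\cT$, and it is universally minimal by Lemma~\ref{lem:fejer}.

We may now apply Lemma~\ref{lem:calculus}(i) to $J_0$. With Lemma~\ref{lem:gamma} this gives
\[
2^{-j}J_0\big(Z^j\cos(2\pi r_m)\big)\le2\pi\,2^{-j}S(Z^jr_m)\to0 .
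\]
Translation invariance and the triangle inequality yield the limit in \eqref{eq:split}.

For uniqueness, note that \eqref{eq:split} implies $\TV_\gamma(u)=\lim2^{-j}J(Z^ju)$ on $\cT$. Since
\begin{equation}\label{eq:cos}
\TV_\gamma(\cos(2\pi m\cdot x))=4\gamma(m),
\end{equation}
this determines $\gamma$ on $\Z^d$, and hence on $\R^d$. Then $J_0$ is determined on $\cT$, and hence on $L^2$.
\end{proof}

\section{Characterization of the ROF model}\label{sec:rof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:convex} for $M=\alpha\partial J(0)$ shows that (a) and (b) are equivalent. That (c) implies (b) was noted after Lemma~\ref{lem:fejer}.

Assume (b), and write $J=\TV_\gamma+J_0$ as in Theorem~\ref{thm:split}. For $u\in\cT$ we have $\TV_\gamma(Zu)=2\TV_\gamma(u)$, so \eqref{eq:order} gives $2J_0(u)\le J_0(Zu)$. Therefore
\[
J_0(u)\le2^{-j}J_0(Z^ju)\to0 .
\]
By Lemma~\ref{lem:fejer}, $J_0=0$ on $L^2$.
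\end{proof}

Let $PCR_n$ be the space of functions on $\T^d$ that are constant on each cube of the Cartesian grid of mesh size $1/n$. On hyperrectangles, the $\ell^1$-anisotropic ROF model is known to preserve such spaces \cite{KSS2,LMM}.

\begin{corollary}\label{cor:models}
Let $J$ satisfy the hypotheses and the equivalent conditions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Suppose that $J(u\circ A)=rJ(u)$ for all $u\in\cT$ and all integer matrices $A$ with $A^{\mathsf T}A=r^2I$, $r>0$. Then $J$ is a multiple of the isotropic total variation.
\item[(ii)] Suppose that $u_f\in PCR_n$ whenever $f\in PCR_n$, for every $n$. Then $J=\TV_\gamma$ with $\gamma(\xi)=\sum_{i=1}^da_i\abs{\xi_i}$ and $a_i\ge0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $J=\TV_\gamma$. In (i), take $A=\abs k^2I-2kk^{\mathsf T}$ with $k\in\Z^d\setminus\{0\}$. By \eqref{eq:cos}, $\gamma$ is invariant under reflection in $k^\perp$. By continuity it is invariant under all reflections, so it is a multiple of the Euclidean norm.

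For (ii) we use a standard invariance argument, cf.\ \cite{Bre}. By scaling, the hypothesis holds for every $\alpha>0$. Let $A_n$ be the orthogonal projector onto $PCR_n$. For $u\in\cT$ put $v=A_nu$ and $v_\alpha=\prox_{\alpha J}(v)$. Then $(v-v_\alpha)/\alpha$ lies in $\partial J(v_\alpha)\cap PCR_n$, so
\[
J(u)\ge J(v_\alpha)+\alpha^{-1}\langle v-v_\alpha,u-v_\alpha\rangle=J(v_\alpha)+\alpha^{-1}\norm{v-v_\alpha}_2^2 .
\]
Letting $\alpha\to0$ gives $J(A_nu)\le J(u)$.

Put $\gamma_1(\xi)=\sum_i\gamma(e_i)\abs{\xi_i}$, so that $\gamma\le\gamma_1$. Functions in $PCR_n$ jump only across faces with normals $\pm e_i$, and so $\TV_{\gamma_1}=\TV_\gamma$ on $PCR_n$. By lower semicontinuity,
\[
\TV_{\gamma_1}(u)\le\liminf_{n\to\infty}\TV_\gamma(A_nu)\le\TV_\gamma(u).
\]
Now \eqref{eq:cos} gives $\gamma_1=\gamma$.
\end{proof}

\begin{remark}
The order one in \eqref{eq:order} is critical. Let $J$ be a translation invariant regularizer that is finite on $\cT$, with $J(Zu)=2^sJ(u)$. If $s>1$ and $J\ne0$, Theorem~\ref{thm:main} shows that property (a) fails for every $p\ne2$. This applies, for instance, to $\norm{\Delta u}_1$ and to the total variation of the Hessian. For $0<s<1$, the fractional total variation
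\[
J(u)=\int_{\R^d}\norm{u(\cdot+z)-u}_1\,\abs z^{-d-s}\,dz
\]
has this scaling and satisfies \eqref{eq:coarea}. It is universally minimal without being local. In Theorem~\ref{thm:split} it has $\gamma=0$.
\end{remark}

\begin{remark}
Universal minimality implies the bounds $\norm{u_f}_p\le\norm f_p$, $1\le p\le\infty$, which are the consequence used in the error analysis of \cite{KS}. These bounds alone do not characterize the total variation. The regularizer $J(u)=\norm{\nabla u}_2$ satisfies \eqref{eq:order}, and its minimizer is either the mean of $f$ or $(1-\lambda\Delta)^{-1}f$ for some $\lambda>0$ depending on $f$. It therefore obeys all of these bounds. Theorem~\ref{thm:main} needs the comparison with the other elements of $f-\alpha\partial J(0)$.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AGLM} L.~Alvarez, F.~Guichard, P.-L.~Lions and J.-M.~Morel. Axioms and fundamental equations of image processing. \emph{Arch. Rational Mech. Anal.} 123, 1993.
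\bibitem{BaC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{BC} P.~B\'enilan and M.~G.~Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}. Dekker, 1991.
\bibitem{BeD} A.~Beurling and J.~Deny. Dirichlet spaces. \emph{Proc. Nat. Acad. Sci. U.S.A.} 45, 1959.
\bibitem{BD} G.~Bouchitt\'e and G.~Dal Maso. Integral representation and relaxation of convex local functionals on $BV(\Omega)$. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 20, 1993.
\bibitem{Bre} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CGL} A.~Chambolle, A.~Giacomini and L.~Lussardi. Continuous limits of discrete perimeters. \emph{M2AN Math. Model. Numer. Anal.} 44, 2010.
\bibitem{Cho} K.~M.~Chong. Some extensions of a theorem of Hardy, Littlewood and P\'olya and their applications. \emph{Canad. J. Math.} 26, 1974.
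\bibitem{CT} M.~G.~Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.
\bibitem{FM} A.~Frank and K.~Murota. Decreasing minimization on M-convex sets: background and structures. \emph{Math. Program.} 195, 2022.
\bibitem{Fuj} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.
\bibitem{GGMS} I.~M.~Gelfand, R.~M.~Goresky, R.~D.~MacPherson and V.~V.~Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math.} 63, 1987.
\bibitem{HS} P.~J.~Huber and V.~Strassen. Minimax tests and the Neyman-Pearson lemma for capacities. \emph{Ann. Statist.} 1, 1973.
\bibitem{KSS} C.~Kirisits, O.~Scherzer and E.~Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. \emph{SIAM J. Imaging Sci.} 12, 2019.
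\bibitem{KSS2} C.~Kirisits, O.~Scherzer and E.~Setterqvist. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454.
\bibitem{KS} C.~Kirisits and E.~Setterqvist. On the ROF model in rectilinear anisotropy: piecewise constant approximation and universal minimality. arXiv:1910.05186.
\bibitem{KrS1} N.~Kruglyak and E.~Setterqvist. Discrete taut strings and real interpolation. \emph{J. Funct. Anal.} 270, 2016.
\bibitem{KrS2} N.~Kruglyak and E.~Setterqvist. Invariant $K$-minimal sets in the discrete and continuous settings. \emph{J. Fourier Anal. Appl.} 23, 2017.
\bibitem{LMM} M.~{\L}asica, S.~Moll and P.~B.~Mucha. Total variation denoising in $\ell^1$ anisotropy. \emph{SIAM J. Imaging Sci.} 10, 2017.
\bibitem{LS} G.~G.~Lorentz and T.~Shimogaki. Interpolation theorems for operators in function spaces. \emph{J. Funct. Anal.} 2, 1968.
\bibitem{ROF} L.~I.~Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Phys. D} 60, 1992.
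\bibitem{Rud} W.~Rudin. $L^p$-isometries and equimeasurability. \emph{Indiana Univ. Math. J.} 25, 1976.
\bibitem{Sas} K.~Sasaya. Construction of $p$-energy measures associated with strongly local $p$-energy forms. Preprint, 2025.
\bibitem{Sch} O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier and F.~Lenzen. \emph{Variational Methods in Imaging}. Springer, 2009.
\bibitem{Vei} A.~F.~Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. \emph{Management Sci.} 17, 1971.
\bibitem{Vis} A.~Visintin. Generalized coarea formula and fractal sets. \emph{Japan J. Indust. Appl. Math.} 8, 1991.
\end{thebibliography}

\end{document}
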